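# Counting Windows: A Short Proof of a Tight Sensitivity Bound for Lexical Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn, Jurafsky, and Futrell (2021) showed that an $L$-Lipschitz function of an average of $k$-gram features, each of norm at most $C$, has block sensitivity at most $2L^2C^2k^2$ under every input distribution. We give a shorter proof, based on the fact that $k$ positions can meet at most $k$ disjoint blocks. It yields the stronger bound $L^2C^2k$, and it does not require the positions read by a feature to be adjacent. An example shows that the new bound is optimal, including its constant.

## 1 Introduction

Why does averaging local features limit the sensitivity of a classifier? Hahn et al. (2021) use block sensitivity to explain which language tasks are within reach of bag-of-words and similar models. The formal support for this account is their Proposition 1, which bounds the sensitivity of such models by $2L^2C^2k^2$ at every input length.

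Their proof, the only one we know of, is already brief. It rewrites each variance using two independent samples, estimates the difference between the samples by the size of the block being changed, and then bounds the sum of the squared block sizes.

This note works instead with a block's **coverage**: the number of features that read it, divided by the input length. Up to the factor $L^2C^2$, the sensitivity of a block is at most its coverage, and the coverages of disjoint blocks sum to at most $k$. The second fact is the count behind Nisan's (1991) lower bound for randomized decision trees.

Section 2 recalls the definitions. Section 3 contains the entire proof and derives the original statement. Section 4 shows that the bound is tight, Section 5 compares the argument with earlier work, and Section 6 summarizes.

## 2 Block Sensitivity

For a Boolean function, block sensitivity is the largest number of disjoint sets of bits whose flipping changes the output at a given input (Nisan, 1991). We use the probabilistic version due to Hahn et al. (2021).

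Let $\Sigma$ be an alphabet, $\Pi$ any distribution on $\Sigma^*$, and $f:\Sigma^*\to\mathbb R$. For $x\in\Sigma^n$ and a block $P\subseteq\{1,\dots,n\}$, write $x^{\oplus P}$ for the set of length-$n$ strings that equal $x$ outside $P$. The **subset sensitivity** and the **block sensitivity** are

$$
s(f,x,P):=\operatorname{Var}_{X\sim\Pi}\big(f(X)\mid X\in x^{\oplus P}\big),
\qquad
bs(f,x):=\max_{\mathcal P}\sum_{P\in\mathcal P}s(f,x,P),
\tag{1}
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,n\}$.

Our upper bound uses only that the conditional distribution is supported on $x^{\oplus P}$. If this set has probability zero, any distribution on it may be used.

## 3 A Linear Bound for Lexical Classifiers

We call the set of positions that a feature reads its **window**.

**Proposition 1.** *Let $W_1,\dots,W_m\subseteq\{1,\dots,n\}$ be windows of size at most $k$, with $m\le n$. Suppose that*

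$$
f(y)=h\Big(\frac1n\sum_{i=1}^m f_i(y)\Big)\qquad(y\in\Sigma^n),
\tag{2}
$$

*where $f_i:\Sigma^n\to\mathbb R^d$ depends only on the positions in $W_i$, $\|f_i(y)\|_2\le C$ for all $i$ and $y$, and $h:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. Then, for every $\Pi$ and every $x\in\Sigma^n$,*

$$
bs(f,x)\le L^2C^2k.
\tag{3}
$$

*Proof.* For a block $P$, let $a_P:=\frac1n\,\#\{i:W_i\cap P\ne\emptyset\}\le1$ be its coverage. On $x^{\oplus P}$, the windows missing $P$ contribute a fixed vector $c$ to the argument of $h$, and the others contribute a vector of norm at most $Ca_P$. So $f$ stays within $LCa_P$ of the constant $h(c)$. A variance is at most the mean squared distance from any constant, and hence

$$
s(f,x,P)\le L^2C^2a_P^2\le L^2C^2a_P.
\tag{4}
$$

Each window meets at most $k$ blocks of a partition $\mathcal P$, so $\sum_{P\in\mathcal P}a_P\le km/n\le k$. Summing (4) gives (3). ∎

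**Recovering the original statement.** Hahn et al. (2021, Proposition 1) assert that $bs(f,x)\le2L^2C^2k^2$ for

$$
f(x)=h\Big(\frac1n\sum_{i=1}^{n-k}f_{i,n}(x_i,\dots,x_{i+k})\Big)\qquad(x\in\Sigma^n),
\tag{5}
$$

where $k$ is a positive integer, the $f_{i,n}$ take values of norm at most $C$ in $\mathbb R^d$, and $h$ is $L$-Lipschitz. At each length $n$, this has the form (2).

Their features are declared on $\Sigma^k$ but are written with $k+1$ arguments, so the windows may be read as having size $k$ or size $k+1$. Under either reading, Proposition 1 gives

$$
bs(f,x)\le L^2C^2(k+1)\le2L^2C^2k^2.
$$

**Which models are covered?** Like the original result, Proposition 1 applies to averaged word embeddings, to convolutions followed by average pooling, and to classifiers on averaged $k$-gram features. It also allows windows with gaps, and it allows a single position to lie in every window. For instance, features that pair each word with the first word of the sentence have $k=2$.

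## 4 Tightness of the Bound

This section is not needed for the proof above. Using $a_P\le m/n$ in (4), together with $\sum_Pa_P\le km/n$, sharpens (3) at finite lengths to

$$
bs(f,x)\le L^2C^2k\,(m/n)^2.
\tag{6}
$$

Ordinary $k$-gram features attain this value exactly.

**Proposition 2.** *Let $L,C>0$, $1\le k\le n$, and $1\le m\le n-k+1$. Take $\Sigma=\{-1,1\}$ and $W_i=\{i,\dots,i+k-1\}$. There are a function $f$ of the form (2) and a distribution $\Pi$ on $\Sigma^n$ such that (6) is an equality at every $x$ in the support of $\Pi$.*

*Proof.* Let $d=1$, $h(t)=Lt$, and $f_i(y)=C\prod_{j\in W_i}y_j$. Let $\Pi$ be uniform on the $2^k$ periodic strings, meaning those with $y_{j+k}=y_j$ for all $j\le n-k$. Every window contains exactly one position from each residue class modulo $k$, so on periodic strings

$$
f(y)=\frac{LCm}{n}\,y_1\cdots y_k.
$$

Fix a periodic $x$ and a residue class $P$. The set $x^{\oplus P}$ contains exactly two periodic strings: $x$ itself, and $x$ with all of $P$ flipped. They are equally likely and give $f$ opposite values, so $s(f,x,P)=(LCm/n)^2$. The $k$ residue classes form a partition, and their sensitivities sum to the right side of (6). ∎

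With $m=n-k$ as in (5), this value tends to $L^2C^2k$ as $n\to\infty$. For windows of size $k$, no smaller bound therefore holds for all lengths and distributions.

## 5 Discussion

**Comparison with the Original Proof.** We keep the starting point of Hahn et al. (2021): only the features touching a block can vary, and the Lipschitz condition carries a bound on those features to the output. Three other ingredients of their proof are no longer needed.

1. *The two-sample identity* $\operatorname{Var}f(X)=\frac12\mathbb E|f(X)-f(Y)|^2$. We compare $f$ with one constant, which also saves the factor $2$.
2. *Block sizes.* They bound the number of affected features by $k|P|$, which depends on how the windows overlap. We use only the size of a single window.
3. *The inequality* $\sum_P|P|^2\le(\sum_P|P|)^2$. Estimate (4) is linear in the coverage, so it is summed directly.

The comparison also explains their extra factor $k$. The inequality in item 3 is tight when one block contains all positions. For that block, item 2 charges $kn$ features, although at most $n$ exist.

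**Relation to Query Complexity.** The counting idea is classical. Nisan (1991) observed that, for a randomized algorithm making $k$ queries, the probabilities of querying each of several disjoint blocks sum to at most $k$; see Hamoudi (2025) for an exposition of the resulting lower bound. Here the algorithm is the one that reads a random window. The variance estimate is also standard, being the usual proof of Popoviciu's inequality. Our contribution is to combine these two observations for the measure (1), and to show that the resulting bound is exact.

**Sensitivity of Other Architectures.** Later work studies the bias of transformers towards low sensitivity, both experimentally (Bhattamishra et al., 2023) and through the loss landscape (Hahn and Rofin, 2024). It concerns average sensitivity on the uniform Boolean cube. Proposition 1 gives no length-independent bound for those models, because attention lets a single feature depend on the whole input.

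## 6 Conclusion

A block's sensitivity is controlled by the share of windows it meets, and a window of size $k$ meets at most $k$ disjoint blocks. These two facts prove the theorem of Hahn et al. (2021) and improve its bound from $2L^2C^2k^2$ to the optimal $L^2C^2k$.
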